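\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand\thesection{\arabic{section}}
\renewcommand\thesubsectiondis{\thesection.\arabic{subsection}}
\def\E{\mathbb E}\def\R{\mathbb R}\def\Z{\mathbb Z}\def\T{\mathbb T}
\def\X{\mathscr X}\def\HK{\mathscr H_K}\def\F{\mathcal F}\def\G{\mathcal G}
\def\1{\mathbf 1}\def\dd{\,\mathrm d}\def\ee{\mathrm e}\def\ii{\mathrm i}
\def\eps{\varepsilon}

\begin{document}
\title{Decentralized Online Kernel Learning Under Persistent Excitation: The Critical Smoothness $2d/(d+5)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
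\maketitle

\begin{abstract}
In finite dimensions, persistence of excitation makes the least mean square algorithm consistent, however the data distribution drifts. We ask whether this remains true for decentralized online learning in a reproducing kernel Hilbert space (RKHS), when the input laws are only bounded below on average over nodes and time windows. The answer depends on the kernel. Consider the kernels on the $d$-dimensional torus with Fourier coefficients $\exp(-\tau|m|^\gamma)$, where $d\le5$ or $\gamma\le1$. We prove that excitation implies strong consistency \emph{if and only if} $\gamma\ge2d/(d+5)$. The same threshold decides whether the worst-case prediction error tends to zero. Excitation also suffices for every analytic kernel on an interval. It suffices for no Mat\'ern kernel, in any dimension. The positive results hold for dependent data on any connected graph. The failures occur even with independent inputs and noiseless labels, when $99\%$ of the inputs are uniformly distributed.
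\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensor} networks and adaptive controllers often have to learn a function from inputs which they do not choose. The standard method is the least mean square (LMS) recursion, combined over a network with a consensus term (\cite{KMR}). In finite dimensions its theory rests on persistence of excitation (PE): the conditional information matrix of every time window is bounded below. This condition requires neither stationarity nor slow variation. It was developed for a single estimator by Guo (\cite{Guo}), and for networks by Xie and Guo (\cite{XG}) and Wang \emph{et al.} (\cite{WLZ}).

In an RKHS, the recursion is well understood for i.i.d.\ data (\cite{YP}, \cite{DB}). The results for non-stationary data restrict the drift. Smale and Zhou (\cite{SZ}) assumed that the input laws converge exponentially. Zhang \emph{et al.} (\cite{ZLCL}) proved strong consistency of the decentralized algorithm when the conditional covariance operators of the windows approach fixed operators with square-summable errors. Chen \emph{et al.} (\cite{CLZ}) used the natural analogue of PE, a lower bound for the average input law of each window. They also needed regularization and slowly varying laws. Guo \emph{et al.} (\cite{GPK}) treated the part of the error that lies in an excited subspace.

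For general dissipative systems, weak and strong stability under excitation were studied by Hante \emph{et al.} (\cite{HST}). Products of specially constructed projections can diverge in norm (\cite{KP}). Such examples say little about a given kernel, where the operators are fixed and only the sampling points can move. To our knowledge, the following problems have remained open.
\begin{itemize}
\item Does PE alone make kernel LMS strongly consistent, for the kernels in common use?
\item Does it give any guarantee on the prediction error that is uniform over data streams?
\item If the answers depend on the kernel, where is the dividing line?
\end{itemize}

We find that the line is set by the smoothness of the kernel and the dimension of the input. For the kernels on $\T^d$ with Fourier coefficients $\exp(-\tau|m|^\gamma)$, put
\[
\gamma_d=\frac{2d}{d+5}.
\]
If $\gamma<\gamma_d$, the first two questions have negative answers. If $\gamma\ge\gamma_d$ and $d\le5$, both have positive answers. For instance, the threshold on the circle is $1/3$, and the periodic Poisson kernel ($\gamma=1$) is consistent under PE exactly when $d\le5$. All Mat\'ern kernels, including the Laplace kernel, fail in all dimensions. So the convergence requirement in \cite{ZLCL} cannot be replaced by a lower bound for these kernels, while it can for the Gaussian kernel on an interval. For $d\ge6$ we leave a range of exponents in $(1,2]$ undecided (Remark \ref{r:gap}).

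The negative results use a known mechanism: slowly moving projections can drag a vector with almost no loss of norm (\cite{AV}, \cite{KP}; see \cite{CMP} for worst cases under finite-dimensional PE). We realize it with point evaluations. Inputs placed on the moving zeros of the error steer the error like a potential in a Schr\"odinger equation, and can carry it to infinite frequency. Our use of commutators is related to bilinear quantum control (\cite{BP}), and the Mat\'ern construction uses Whitham's modulated wave trains (\cite{Wh}).

The positive results combine an Osgood-type averaging of Lyapunov functions with an inequality for measures whose low frequencies are small. The two sides meet because the same wave packets, those of Knapp's example (\cite{St}), govern both. Similar packets are extremal in the $L^1$ bound for eigenfunctions of Sogge and Zelditch (\cite{SoZ}).

Section 2 gives the model and the algorithm. Section 3 gives one criterion for consistency and one for failure. Section 4 locates the threshold, and Section 5 concludes. Theorems and the corollary are proved in Appendix A, and lemmas in Appendices B and C.

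We use the following notation. The set $\X$ is a compact metric space, and $\mu$ is a probability measure on it with full support. On a torus or a subset of $\R^d$, $\mu$ is the uniform measure. The kernel $K$ is continuous and positive semidefinite, with RKHS $(\HK,\|\cdot\|_K)$, and $K_x=K(x,\cdot)$, $\kappa^2=\max_xK(x,x)$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and $\|\cdot\|_\infty$ for the supremum norm. For a signed measure $\sigma$, $\|\sigma\|$ is its total variation and $K\sigma=\int K_x\dd\sigma(x)$, so that $\langle f,K\sigma\rangle_K=\int f\dd\sigma$. For a probability measure $\nu$, $T_\nu f=\int f(x)K_x\dd\nu(x)$. Finally $D=-\ii\nabla$, and $c,C$ are positive constants which may change from line to line.

\section{Online Learning in RKHS over Graphs}
\subsection{Measurement Model and Algorithm}
Let $\G$ be a connected undirected graph with nodes $1,\dots,N$ and weights $a_{ij}=a_{ji}\ge0$. The case $N=1$ is included. Node $i$ observes
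\[
y_i(k)=f_0(x_i(k))+v_i(k),\qquad k\ge0,
\]
where $f_0\in\HK$ is unknown. From deterministic initial estimates, the nodes run the algorithm of \cite{ZLCL}:
\begin{equation}\label{alg}
f_i(k+1)=f_i(k)+a(k)\big(y_i(k)-f_i(k)(x_i(k))\big)K_{x_i(k)}+b(k)\sum_ja_{ij}\big(f_j(k)-f_i(k)\big).
\end{equation}
The errors are $e_i(k)=f_i(k)-f_0$. The inputs and noises are adapted to a filtration $\{\F(k)\}$.

\begin{assumption}\label{a:noise}
$\E[v_i(k)\,|\,\F(k-1),x_i(k)]=0$ and $\E[v_i(k)^2\,|\,\F(k-1)]\le\beta$ a.s.
\end{assumption}

\begin{assumption}[PE]\label{a:pe}
There are an integer $h\ge1$ and a constant $\rho>0$ such that
\[
\frac1{Nh}\sum_{i=1}^N\sum_{k=lh}^{(l+1)h-1}\mathbb P\big(x_i(k)\in\cdot\,\big|\,\F(lh-1)\big)\ge\rho\mu\quad\text{a.s.},\qquad l\ge0.
\]
\end{assumption}

\begin{condition}\label{c:gain}
The gains are positive, $a(k)$ is nonincreasing, $a(k)=O(b(k))$, $\sum_ka(k)=\infty$, and $\zeta(k):=a(k)^2+b(k)^2$ is summable.
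\end{condition}

\begin{remark}
The noises and gains in the theorems of \cite{ZLCL} satisfy these requirements. Assumption \ref{a:pe} allows each node to see only part of $\X$, and allows the inputs to depend on the past estimates. It bounds the averaged conditional covariance operator below by $\rho T_\mu>0$. Hence our negative results also apply to the operator form of PE.
\end{remark}

\subsection{Consistency and Failure under Excitation}
\begin{definition}
The kernel $K$ is \emph{consistent under PE} if the following hold for every connected graph and all gains satisfying Condition \ref{c:gain}.\\
(C1) Under Assumptions \ref{a:noise} and \ref{a:pe}, $\|e_i(k)\|_K\to0$ in mean square and almost surely, for all $i$.\\
(C2) $\E\|e_i(k)\|_\infty^2\to0$ uniformly over all streams satisfying these assumptions with given $\beta,h,\rho$, and over all initial errors in a given ball of $\HK$.
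\end{definition}

A \emph{$\rho$-stream} is a stream in which every $x_i(k)$ is independent of $\F(k-1)$ and has a deterministic law $\nu(k)\ge\rho\mu$. It satisfies Assumption \ref{a:pe} with $h=1$, even at each node separately.

\begin{definition}
The kernel $K$ \emph{fails under PE} if, for every connected graph, all gains satisfying Condition \ref{c:gain} and every $\rho\in(0,1)$, there is a finite linear combination $f_0$ of eigenfunctions of $T_\mu$ with the following properties. Here $f_i(0)=0$, and the noise is any noise satisfying Assumption \ref{a:noise}, possibly zero.\\
(F1) For every sequence $\eps_k\to0$ there is a $\rho$-stream such that $\liminf_k\E\|e_i(k)\|_K>0$, and $\E\|e_i(k)\|_\mu^2\ge\eps_k$ for infinitely many $k$.\\
(F2) $\liminf_k\sup\E\|e_i(k)\|_\mu^2>0$, where the supremum is over $\rho$-streams.
\end{definition}

Failure excludes both (C1) and (C2). For the kernels on the torus considered below, $f_0$ is a trigonometric polynomial, so no smoothness assumption on the target removes it.

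\section{Convergence Analysis}
\subsection{A Criterion for Consistency}
For $e=(e_1,\dots,e_N)\in\HK^N$, let $\bar e=N^{-1}\sum_ie_i$ and
\[
\|e\|^2=\frac1N\sum_i\|e_i\|_K^2,\qquad|e|^2=\|\bar e\|_\mu^2+\|e-\1\otimes\bar e\|^2,
\]
where $\1\otimes g=(g,\dots,g)$. Along the algorithm, put
\[
\Delta(k)=\frac1N\sum_ie_i(k)(x_i(k))^2,\qquad
\mathcal D(k)=a(k)\Delta(k)+\frac{b(k)}{2N}\sum_{i,j}a_{ij}\|e_i(k)-e_j(k)\|_K^2,
\]
and $\delta(k)=\E[\mathcal D(k)+a(k)|e(k)|^2]$.

\begin{lemma}\label{l:energy}
Under Assumptions \ref{a:noise}, \ref{a:pe} and Condition \ref{c:gain}, $\|e(k)\|$ converges almost surely, and $\sup_k\E\|e(k)\|^2+\sum_k\delta(k)\le C_0$. The constant $C_0$ depends only on $\kappa,\beta,h,\rho$, the graph, the gains and an upper bound for $\|e(0)\|$.
\end{lemma}

Excitation controls the error in $L^2(\mu)$, whereas an arbitrary input law can respond to its supremum norm. The next property compares the two norms. It allows a small correction in $\HK$ before the comparison, which is essential for the sharp exponent.

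\begin{definition}\label{d:osgood}
The kernel has the \emph{flattening property} if, for each $\eta>0$, there is a positive nondecreasing function $\omega$ on some interval $(0,\eps_*]$ such that $\int_0^{\eps_*}\dd\eps/\omega(\eps)=\infty$ and the following holds. Whenever $\|f\|_K\le1$ and $\|f\|_\mu\le\eps\le\eps_*$, there is $g\in\HK$ with
\[
\|f-g\|_K\le\eta,\qquad\|g\|_\infty\le\omega(\eps).
\]
\end{definition}

\begin{theorem}\label{t:pos}
A kernel with the flattening property is consistent under PE.
\end{theorem}

\begin{corollary}\label{c:analytic}
Let $\X$ be a compact interval. If $K$ extends to a real analytic function near $\X\times\X$, then $K$ is consistent under PE.
\end{corollary}

This covers the Gaussian and rational quadratic kernels on an interval.

\subsection{A Criterion for Failure}
\begin{definition}\label{d:escape}
An \emph{escape path} is a locally absolutely continuous map $\psi:[0,\infty)\to\HK$ such that
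\[
0<\inf_s\|\psi(s)\|_K\le\sup_s\|\psi(s)\|_K<\infty,\qquad\lim_{s\to\infty}\|\psi(s)\|_\mu=0,
\]
together with a measurable, locally bounded family of signed measures $\sigma_s$ for which the cost
\[
\mathcal C(s)=\|\sigma_s\|\,\|\psi(s)\|_\mu+\Big(\|\sigma_s\|\int\psi(s)^2\dd|\sigma_s|\Big)^{1/2}+\|\dot\psi(s)-K\sigma_s\|_K
\]
is integrable on $[0,\infty)$.
\end{definition}

The last two terms say that $\psi$ is moved by forces placed near its own zeros. The first term accounts for the damping that PE imposes during the motion.

\begin{theorem}\label{t:neg}
A kernel with an escape path fails under PE.
\end{theorem}

\section{The Critical Smoothness of the Kernel}
Let $\T^d=(\R/2\pi\Z)^d$. For $\gamma,\tau>0$, consider
\begin{equation}\label{gevrey}
K(x,y)=\sum_{m\in\Z^d}\hat K(m)\ee^{\ii m\cdot(x-y)},\qquad\hat K(\xi)=\exp(-\tau|\xi|^\gamma).
\end{equation}
The exponents $\gamma=1$ and $\gamma=2$ give the periodic Poisson and Gaussian kernels. A Mat\'ern kernel has spectral density $(\tau^2+|\xi|^2)^{-p/2}$, with $p>d$. We consider it either on the closure of a nonempty bounded open subset of $\R^d$, or periodized on $\T^d$.

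\begin{lemma}\label{l:flat}
The kernel (\ref{gevrey}) has the flattening property if $\gamma\ge\max\{\gamma_d,(d-1)/4\}$ or $\gamma>2$.
\end{lemma}

\begin{lemma}\label{l:gevrey}
The kernel (\ref{gevrey}) has an escape path if $\gamma<\gamma_d$.
\end{lemma}

\begin{lemma}\label{l:matern}
Every Mat\'ern kernel has an escape path.
\end{lemma}

Together with Section 3, these lemmas give our main results.

\begin{theorem}\label{t:main}
Let $K$ be the kernel (\ref{gevrey}).\\
I. If $\gamma<2d/(d+5)$, then $K$ fails under PE.\\
II. If $\gamma\ge\max\{2d/(d+5),(d-1)/4\}$ or $\gamma>2$, then $K$ is consistent under PE.\\
In particular, if $d\le5$ or $\gamma\le1$, then each of (C1) and (C2) holds if and only if
\[
\gamma\ge\frac{2d}{d+5}.
\]
\end{theorem}

\begin{theorem}\label{t:matern}
Every Mat\'ern kernel, of any smoothness and in any dimension, fails under PE.
\end{theorem}

\begin{remark}
The exponent can be read off as follows. Near a frequency of length $n$, $\hat K$ is roughly constant on a box with one side $n^{1-\gamma}$ and $d-1$ sides $n^{1-\gamma/2}$. Its volume is $V=n^{d-\gamma(d+1)/2}$. A wave packet with spectrum in the box occupies a volume $1/V$ in space. Inputs concentrated there act on it $V$ times more strongly than uniform inputs, and moving it to the next box costs about $V^{-1/2}$. Doubling the frequency takes about $n^\gamma$ moves. The product $n^\gamma V^{-1/2}$ tends to zero exactly when $\gamma<\gamma_d$.
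\end{remark}

\begin{remark}\label{r:gap}
Theorem \ref{t:main} does not decide the cases with $d\ge6$, $\gamma_d\le\gamma\le2$ and $\gamma<(d-1)/4$. Each $\gamma<2$ fails in high dimension, and each $\gamma>2$ is consistent in all dimensions. The periodic Gaussian kernel lies on this border, and we prove its consistency only for $d\le9$.
\end{remark}

\section{Conclusions}
We have shown that the sufficiency of persistent excitation for decentralized kernel LMS is a property of the kernel. For the family (\ref{gevrey}) with $d\le5$ or $\gamma\le1$, it holds exactly when $\gamma\ge2d/(d+5)$. The threshold does not depend on the graph, the admissible gains or the noise. Below it, and for all Mat\'ern kernels, an arbitrarily small fraction of drifting but correctly labelled inputs can destroy strong consistency and every rate for the prediction error of the last iterate.

Two problems remain. (i) The range in Remark \ref{r:gap}, where the wave packets are longer than the period of the torus. (ii) The threshold on domains with boundary, where our positive result covers only analytic kernels on an interval.

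\appendices
\section{Proofs of Theorems and the Corollary in Sections 3--4}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

By (\ref{alg}), $e(k+1)=e(k)-Z(k)+a(k)(v_i(k)K_{x_i(k)})_{i\le N}$, where
\[
Z_i(k)=a(k)e_i(k)(x_i(k))K_{x_i(k)}+b(k)\sum_ja_{ij}(e_i(k)-e_j(k)).
\]
The noise term has conditional mean zero. The symmetry of the weights gives
\begin{equation}\label{drift}
\langle e(k),Z(k)\rangle=\mathcal D(k),\qquad|\langle\1\otimes g,Z(k)\rangle|\le a(k)\Delta(k)^{1/2}\|g\|_\infty,\quad g\in\HK.
\end{equation}
Moreover,
\begin{equation}\label{incr}
\E\big[\|e(k+1)-e(k)\|^2\,\big|\,\F(k-1)\big]\le C\zeta(k)(1+\|e(k)\|^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:pos}]
We construct Lyapunov functions which vanish when $|e|$ is very small relative to $\|e\|$, and whose drift is bounded by $\delta(k)$.

\emph{Step 1: one scale.} Fix $\eta\le1/6$ and take $\omega$ from Definition \ref{d:osgood}, with $\eps_*\le\eta$. The divergence of the integral forces $\omega(0+)=0$. Define the seminorm $Q_\eps$ by
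\[
Q_\eps(e)^2=\min_{g\in\HK}\Big\{\|e-\1\otimes g\|^2+\frac{\eta^2}{\omega(\eps)^2}\|g\|_\infty^2\Big\},
\]
and let $g_\eps(e)$ be the minimizer. This is a Moreau envelope. Hence $\nabla Q_\eps^2=2(e-\1\otimes g_\eps)$, and $e\mapsto\1\otimes g_\eps(e)$ is $1$-Lipschitz (\cite[Ch.~12]{BC}). Taking $g=0$ shows that $Q_\eps(e)\le\|e\|$ and $\|g_\eps\|_\infty\le\omega(\eps)\|e\|/\eta$.

As $\eps\downarrow0$, $g_\eps$ stays bounded in $\HK$ and tends to zero uniformly, hence weakly. So $Q_\eps(e)\uparrow\|e\|$. Applying Definition \ref{d:osgood} to $\bar e/\|e\|$, we also get
\begin{equation}\label{inactive}
|e|\le\eps\|e\|\quad\Longrightarrow\quad Q_\eps(e)\le(\eps+2\eta)\|e\|\le3\eta\|e\|.
\end{equation}

Put $\Phi_\eps(e)=(Q_\eps(e)-3\eta\|e\|)_+^2$. Its gradient is zero where $\Phi_\eps=0$, and elsewhere
\[
\nabla\Phi_\eps=2\Big(1-\frac{3\eta\|e\|}{Q_\eps}\Big)\Big[\Big(1-\frac{3\eta Q_\eps}{\|e\|}\Big)e-\1\otimes g_\eps\Big].
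\]
This map is homogeneous of degree one and Lipschitz on the unit sphere. So it is Lipschitz everywhere, with a constant depending only on $\eta$.

\emph{Step 2: averaging over scales.} For $0<\eps_1<\eps_0\le\eps_*$, let
\[
S=\int_{\eps_1}^{\eps_0}\frac{\dd\eps}{\omega(\eps)},\qquad\Phi=\frac1S\int_{\eps_1}^{\eps_0}\Phi_\eps\frac{\dd\eps}{\omega(\eps)}.
\]
We can make $S$ arbitrarily large by decreasing $\eps_1$. By (\ref{inactive}), only the scales $\eps<|e|/\|e\|$ contribute at $e$. Therefore
\begin{equation}\label{sandwich}
\Phi_{\eps_0}(e)\le\Phi(e)\le\eps_1^{-2}|e|^2,
\end{equation}
and $\nabla\Phi(e)=\alpha(e)e-\1\otimes g(e)$, where $0\le\alpha\le2$ and
\[
\|g(e)\|_\infty\le\frac2S\int_0^{|e|/\|e\|}\frac{\|e\|}\eta\dd\eps=\frac{2|e|}{\eta S}.
\]
Note that $\E[a(k)\Delta(k)^{1/2}|e(k)|]\le\delta(k)$. Taylor's formula, (\ref{drift}), (\ref{incr}) and Lemma \ref{l:energy} now give
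\begin{equation}\label{taylor}
\big|\E\Phi(e(k+1))-\E\Phi(e(k))+\E[\alpha(e(k))\mathcal D(k)]\big|\le C_\eta\big(\delta(k)/S+\zeta(k)\big).
\end{equation}
The constant does not depend on $\eps_0$, $\eps_1$, or the stream within the class in (C2).

\emph{Step 3: (C1).} Take $\eta=1/6$ and $S\ge1$. Since $\sum_ka(k)=\infty$, Lemma \ref{l:energy} gives $\liminf_k\E|e(k)|^2=0$. Hence $\liminf_k\E\Phi(e(k))=0$ by (\ref{sandwich}). Summing (\ref{taylor}) from $k$ onwards, we obtain
\[
\E\Phi_{\eps_0}(e(k))\le\E\Phi(e(k))\le C\sum_{l\ge k}(\delta(l)+\zeta(l)).
\]
As $\eps_0\downarrow0$, the left side increases to $\frac14\E\|e(k)\|^2$. Thus $\E\|e(k)\|^2\to0$, and the almost sure limit of $\|e(k)\|$ is zero.

\emph{Step 4: (C2).} Take $\eps_0=\eps_*$. For $k_0<k$, some $k_1\in[k_0,k]$ satisfies $\E|e(k_1)|^2\le C_0/\sum_{l=k_0}^ka(l)$. Sum (\ref{taylor}) from $k_1$ to $k-1$ and use $\alpha\mathcal D\ge0$:
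\[
\E\Phi_{\eps_0}(e(k))\le\frac{C_0}{\eps_1^2\sum_{l=k_0}^ka(l)}+C_\eta\Big(\frac{C_0}S+\sum_{l\ge k_0}\zeta(l)\Big).
\]
Let $k\to\infty$, then $k_0\to\infty$ and $\eps_1\to0$. This shows that $\E\Phi_{\eps_0}(e(k))\to0$ uniformly over the class. We may assume $\omega(\eps_*)\le\eta$. Then
\[
\|e_i\|_\infty\le(\kappa\sqrt N+1)Q_{\eps_0}(e)\le(\kappa\sqrt N+1)\big(\Phi_{\eps_0}(e)^{1/2}+3\eta\|e\|\big).
\]
As $\E\|e(k)\|^2\le C_0$ and $\eta$ is arbitrary, (C2) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:analytic}]
If $\|f\|_K\le1$, then $|f^{(l)}(x)|^2\le\partial_1^l\partial_2^lK(x,x)\le(C^{l+1}l!)^2$. So $f$ extends holomorphically to a fixed neighborhood of $\X$, with a fixed bound. By Bernstein's theorem, for small $\eps$ there is a polynomial $P$ of degree $r\le C\log(1/\eps)$ with $\|f-P\|_\infty\le\eps$. Expansion in Legendre polynomials gives $\|P\|_\infty\le(r+1)\|P\|_\mu$. Thus $\|f\|_\mu\le\eps$ implies $\|f\|_\infty\le C\eps\log(1/\eps)$. Definition \ref{d:osgood} holds with $g=f$, and Theorem \ref{t:pos} applies.
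\end{proof}

\begin{proof}[Proof of Theorem \ref{t:neg}]
We choose the input laws so that the mean error follows the escape path.

\emph{Step 1: the clock.} Let $c_0=\inf_s\|\psi(s)\|_K$ and
\[
\nu_s=\rho\mu+(1-\rho)\frac{|\sigma_s|}{\|\sigma_s\|},\qquad\theta(s)=\frac{\|\sigma_s\|}{\|\psi(s)\|_{\nu_s}},
\]
with $\nu_s=\mu$ if $\sigma_s=0$. Since $\mu$ has full support, $\theta$ is locally bounded. Also $\int_0^\infty\theta=\infty$. Otherwise $\|\sigma_s\|$, and hence $\|\dot\psi\|_K$, would be integrable. Then $\psi$ would converge in $\HK$ to a nonzero function with zero $L^2(\mu)$ norm, which is impossible.

\emph{Step 2: continuous time.} Given a small $\delta>0$, choose $s_0<s_1<\cdots\to\infty$ with
\[
\sum_j\int_{s_j}^\infty\mathcal C\le\delta,\qquad a(0)\|\psi(s_0)\|_\mu^2<c_0^2/36.
\]
Consider the walks that start at $s_0$, move forward along the path, and at each $s_j$ make one excursion forward and back to $s_j$ before going on. On backward runs we change the sign of $\sigma$. We parametrize a walk by $t\ge0$ and keep the notation $\psi,\sigma,\nu,\theta$. Its total cost is at most $3\delta$. The clock time $\int\theta$ of each excursion can be any nonnegative number.

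Let $\dot z=-\theta T_\nu z$ with $z(0)=\psi(s_0)$. Then $\|z\|_K$ is nonincreasing, so $u=z-\psi$ is bounded independently of the walk and of $\delta$. With $r=\dot\psi-K\sigma$,
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}\|u\|_K^2&=-\theta\int(u+\psi)u\dd\nu-\int u\dd\sigma-\langle u,r\rangle_K\\
&\le-\theta\|u\|_\nu^2+\frac{2\|\sigma\|}{\sqrt{1-\rho}}\|u\|_\nu+C\|r\|_K
\le\frac{\|\sigma\|\|\psi\|_\nu}{1-\rho}+C\|r\|_K\le C\,\mathcal C .
\end{align*}
Fix $\delta$ so small that $\|z-\psi\|_K\le c_0/6$ along every such walk.

\emph{Step 3: discrete time.} Fix $k_0$ with $a(k_0)\kappa^2\le1$ and $\kappa^4\|\psi(s_0)\|_K\sum_{k\ge k_0}a(k)^2\le c_0/6$. Choose $0=t_{k_0}<t_{k_0+1}<\cdots$ with $\int_{t_k}^{t_{k+1}}\theta=a(k)$, and set
\[
\nu(k)=\mu\quad(k<k_0),\qquad\nu(k)=\frac1{a(k)}\int_{t_k}^{t_{k+1}}\theta(t)\nu_t\dd t\quad(k\ge k_0).
\]
This defines a $\rho$-stream. All nodes have the same mean error $m(k)$, which satisfies $m(0)=-f_0$ and $m(k+1)=(I-a(k)T_{\nu(k)})m(k)$.

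The part of $\psi(s_0)$ on eigenvalues of $T_\mu$ that are at least $1/a(0)$ has squared norm at most $a(0)\|\psi(s_0)\|_\mu^2$. So $\psi(s_0)$ is within $c_0/6$ of a finite combination $P$ of eigenfunctions with eigenvalues below $1/a(0)$. On their span, $\prod_{k<k_0}(I-a(k)T_\mu)$ is invertible. Choose $f_0$ in this span so that $m(k_0)=P$. This choice does not depend on the walk.

For $k\ge k_0$ we have $\|I-a(k)T_{\nu(k)}\|\le1$ and
\[
\|z(t_{k+1})-(I-a(k)T_{\nu(k)})z(t_k)\|_K\le\kappa^4a(k)^2\|\psi(s_0)\|_K.
\]
Hence $\|m(k)-z(t_k)\|_K\le c_0/3$. It follows that $\E\|e_i(k)\|_K\ge\|m(k)\|_K\ge c_0/2$ for all $k\ge k_0$.

\emph{Step 4: prediction error.} The ball $\{g:\|g-\psi(s_j)\|_K\le c_0/2\}$ is compact in $L^2(\mu)$ and does not contain $0$. So $\|g\|_\mu\ge c'_j>0$ on it. We can time the $j$-th excursion to end at $t_k$ for any sufficiently large $k$, and then $\E\|e_i(k)\|_\mu^2\ge\|m(k)\|_\mu^2\ge(c'_j)^2$. The case $j=0$ gives (F2). Choosing successively, for each $j$, a large $k$ with $\eps_k\le(c'_j)^2$ gives (F1).
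\end{proof}

\begin{proof}[Proof of Theorems \ref{t:main} and \ref{t:matern}]
Combine Theorem \ref{t:neg} with Lemmas \ref{l:gevrey} and \ref{l:matern}, and Theorem \ref{t:pos} with Lemma \ref{l:flat}. For the equivalence, note that $(d-1)/4\le\gamma_d$ when $d\le5$, and $\gamma_d>1$ when $d\ge6$.
\end{proof}

\section{Proofs of Lemmas in Sections 3--4}
\setcounter{equation}{0}\renewcommand{\theequation}{B.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{l:energy}]
By (\ref{drift}) and (\ref{incr}),
\[
\E\big[\|e(k+1)\|^2+2\mathcal D(k)\,\big|\,\F(k-1)\big]\le(1+C\zeta(k))\|e(k)\|^2+C\zeta(k).
\]
The Robbins--Siegmund theorem (\cite{RS}) gives the almost sure convergence. Taking expectations bounds $\sup_k\E\|e(k)\|^2$ and $\sum_k\E\mathcal D(k)$. Let $U(k)=\E[\Delta(k)+\|e(k)-\1\otimes\bar e(k)\|^2]$. Since $\G$ is connected and $a(k)=O(b(k))$, we have $\sum_ka(k)U(k)\le C$.

The consensus terms cancel in $\bar e$. So $\E\|\bar e(k)-\bar e(lh)\|_K^2\le Ca(lh)^2$ for $k\in I_l:=[lh,(l+1)h)$. Apply Assumption \ref{a:pe} to the $\F(lh-1)$-measurable function $\bar e(lh)^2$. This gives
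\[
\sum_{k\in I_l}\E\|\bar e(k)\|_\mu^2\le C\sum_{k\in I_l}U(k)+Ca(lh)^2.
\]
Multiply by $a((l+1)h)$ and sum over $l$. The right side has a bounded sum. Replacing $a((l+1)h)$ by $a(k)$ on the left adds at most $C\sum_l(a(lh)-a((l+1)h))\le Ca(0)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:flat}]
Recall that $\|f\|_K^2=\sum_m|\hat f(m)|^2/\hat K(m)$ and $\|K\sigma\|_K^2=\sum_m\hat K(m)|\hat\sigma(m)|^2$. For small $\eps$, define $n,w,V$ and $R$ by
\[
\eps^2=\ee^{-\tau n^\gamma},\qquad w=n^{1-\min(\gamma,1)},\qquad V=n^{(d-1)/2}w^{(d+1)/2},\qquad R(m)=\hat K(m)/\eps^2.
\]
We first show that every signed measure $\sigma$ satisfies
\begin{equation}\label{shield}
\sum_m\min\{1,R(m)\}|\hat\sigma(m)|^2\le C_\eta V\|\sigma\|^2+\frac{\eta^2}2\sum_mR(m)|\hat\sigma(m)|^2 .
\end{equation}

\emph{Step 1: a majorant with vanishing moments.} Put $t=(|m|-n)/w$. There is $c>0$ with $|\log R(m)|\ge2c|t|$ for $|m|\le2n$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define
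\[
\varphi_0(t)=(-c)^{-d}\chi(t+t_0)\ee^{-ct},\qquad\varphi=\varphi_0^{(d)},\qquad H(\xi)=\varphi\big((|\xi|-n)/w\big).
\]
Then $\varphi(t)=\ee^{-ct}$ for $t\ge-t_0$. For $t\le-t_0$ we have $|\varphi(t)|\le C_1\ee^{ct_0}$, with $C_1$ independent of $t_0$. Fix $t_0$ with $\frac12\eta^2\ee^{2ct_0}\ge1+C_1\ee^{ct_0}$. For $n$ so large that $(t_0+1)w\le n/2$, $H$ is a Schwartz function, and
\[
\min\{1,R(m)\}\le H(m)+\tfrac12\eta^2R(m)+R(m)\1_{|m|>2n}.
\]
The last term has a bounded sum over $m$, and $|\hat\sigma|\le\|\sigma\|$. Let $\check H(x)=\int H(\xi)\ee^{\ii\xi\cdot x}\dd\xi$. By Poisson summation,
\begin{equation}\label{poisson}
\sum_mH(m)|\hat\sigma(m)|^2\le\|\sigma\|^2\sup_x\sum_{k\in\Z^d}|\check H(x+2\pi k)|.
\end{equation}

\emph{Step 2: its Fourier transform.} We have $\check H(x)=\int\varphi((r-n)/w)r^{d-1}J(r|x|)\dd r$, where $J$ is the Fourier transform of the surface measure of the unit sphere. We use two standard facts (\cite[Ch.~VIII]{St}). First, $|J^{(l)}(s)|\le C_l(1+s)^{-(d-1)/2}$. Second, $J(s)=\sum_\pm\ee^{\pm\ii s}J_\pm(s)$ for $s\ge1/2$, with $|J_\pm^{(l)}(s)|\le C_ls^{-(d-1)/2-l}$.

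If $w|x|\le1$, move the $d$ derivatives from $\varphi_0$ onto $r^{d-1}J(r|x|)$. Since $1+n|x|\le2n/w$,
\[
|\check H(x)|\le C_\eta wn^{d-1}(w/n)^d(1+n|x|)^{d-(d-1)/2}\le C_\eta V.
\]
If $w|x|\ge1$, integrate $\ee^{\pm\ii r|x|}$ by parts $d+1$ times. Then
\[
|\check H(x)|\le C_\eta wn^{d-1}(n|x|)^{-(d-1)/2}(w|x|)^{-d-1}\le C_\eta V(w|x|)^{-d-1}.
\]
As $w\ge1$, the right side of (\ref{poisson}) is at most $C_\eta V\|\sigma\|^2$. This proves (\ref{shield}).

\emph{Step 3: duality.} If $\|f\|_K\le1$ and $\|f\|_\mu\le\eps$, then $\sum_m|\hat f(m)|^2/\min\{1,R(m)\}\le2\eps^2$. By the Cauchy--Schwarz inequality and (\ref{shield}),
\[
\Big|\int f\dd\sigma\Big|\le\lambda\|\sigma\|+\eta\|K\sigma\|_K,\qquad\lambda=C_\eta\eps\sqrt V.
\]
The set $\{g:\|g-f\|_K\le\eta\}$ is convex and compact in $C(\T^d)$. If it missed the ball $\{\|g\|_\infty\le\lambda\}$, a strictly separating measure would violate the last inequality. So the two sets meet.

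If $\gamma\ge\max\{\gamma_d,(d-1)/4\}$, then $V\le n^{2\gamma}$. Since $n^\gamma=(2/\tau)\log(1/\eps)$, we can take $\omega(\eps)=C_\eta\eps\log(1/\eps)$.

\emph{Step 4: the case $\gamma>2$.} For large integers $l$, let $\eps_l^2=\exp(-\tau(l+\frac12)^{\gamma/2})$. Suppose $\|f\|_K\le1$ and $\|f\|_\mu\le\eps_l$, and let $g$ be the part of $f$ with $|m|^2\ge l+1$. Since $|m|^2$ is an integer and $\gamma>2$,
\[
\|f-g\|_K^2\le\eps_l^2\ee^{\tau l^{\gamma/2}}\le\eta^2,\qquad\|g\|_\infty^2\le\sum_{|m|^2\ge l+1}\hat K(m)\le\eps_l^2.
\]
Take $\omega=\eps_l$ on $(\eps_{l+1},\eps_l]$. Then $\int\dd\eps/\omega=\sum_l(1-\eps_{l+1}/\eps_l)=\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:gevrey}]
We move a wave packet to infinite frequency in small steps. We first steer its complex envelope by real potentials, and then replace each potential by forces on the zero set of the packet.

Put $\hbar=n^{-\varsigma}$, where $n$ is large and $\varsigma>0$ is small in terms of $d$ and $\gamma$. An integer $M$ will be fixed at the end, and constants may depend on it. A quantity is \emph{negligible} if it is $O(\hbar^Mn^{C})$ with an exponent $C$ depending only on $d$. We write $O(\hbar^\infty)$ for a bound of every order.

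\emph{Step 1: wave packets.} Choose orthonormal coordinates whose first unit vector $\mathbf e$ satisfies, if $d\ge2$,
\[
|k|\operatorname{dist}(k,\R\mathbf e)^{d-1}\ge c,\qquad k\in\Z^d\setminus\{0\}.
\]
Such badly approximable directions exist (\cite[Ch.~II]{Sch}). Here and below, $\Z^d$ is the original lattice. Let
\[
L_0=\operatorname{diag}(n^{1-\gamma},n^{1-\gamma/2},\dots,n^{1-\gamma/2}),\qquad L=\hbar L_0.
\]
Since $\gamma<\gamma_d$, we have $\det L_0=n^{d-\gamma(d+1)/2}>n^{2\gamma}$. Moreover,
\begin{equation}\label{sep}
|Lk|\ge\hbar^{-2},\qquad k\in\Z^d\setminus\{0\}.
\end{equation}
This is clear if $\gamma<1$. If $\gamma\ge1$, a violating $k$ would have $|k|\le2\hbar^{-3}n^{\gamma-1}$ and $\operatorname{dist}(k,\R\mathbf e)\le\hbar^{-3}n^{\gamma/2-1}$. Then $c\le2\hbar^{-3d}/\det L_0$, which is false for large $n$.

For a complex function $u$ on $\R^d$, let $W_nu$ be the periodization of
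\[
(\det L)^{1/2}\operatorname{Re}\big(\ee^{\ii nx_1}u(Lx)\big),
\]
and let $u_0(y)=\pi^{-d/4}\ee^{-|y|^2/2}$. By (\ref{sep}), $\|W_nu\|_\mu$ is bounded by a Schwartz seminorm of $u$, and $\|W_nu_0\|_\mu^2\to\frac12(2\pi)^{-d}$. The Fourier coefficients of $W_nu$ come from the values $\hat u(L^{-1}(m-n\mathbf e))$. As $\|L\|\le n$ and $\det L\ge1$, summing them gives
\begin{equation}\label{crude}
|\hat u(\xi)|\le C\hbar^M\ee^{-\sqrt\hbar|\xi|/4}\quad\Longrightarrow\quad\|W_nu\|_\infty\text{ is negligible}.
\end{equation}

Let $K^{1/2}$ be the Fourier multiplier $\hat K^{1/2}$, an isometry from $L^2(\mu)$ onto $\HK$. Put
\[
\lambda=\hat K(n\mathbf e)^{1/2},\qquad q(\xi)=\lambda^{-2}\hat K(n\mathbf e+L_0\xi),\qquad\alpha=q^{1/2}.
\]
Then $K^{1/2}W_nu=\lambda W_n(\alpha(\hbar D)u)$, as an identity of Fourier series. As $n\to\infty$, $q$ tends to $\exp(-\tau\gamma(\xi_1+\frac12\sum_{j\ge2}\xi_j^2))$ locally with all derivatives. The limit has an invertible Hessian at $0$.

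Since $(1-s)_+^\gamma\ge1-2s$ for $s\ge0$, we also have $\alpha(\xi)\le\ee^{\tau|\xi|}$. So the Taylor polynomial $\alpha_M$ of $\alpha$ of degree $M-1$ satisfies
\begin{equation}\label{symb}
|\alpha(\xi)-\alpha_M(\xi)|\le C|\xi|^M\ee^{\tau|\xi|},\qquad\xi\in\R^d.
\end{equation}

\emph{Step 2: one step of the path.} Let $n'=n+\hbar^9n^{1-\gamma}$. Then $W_{n'}u_0=W_nu_*$, where
\[
u_*(y)=\det(I+\hbar^8E)^{1/2}\,\ee^{\ii\hbar^8y_1}u_0(y+\hbar^8Ey)
\]
and $E$ is a bounded diagonal matrix. Freeze $E$ and the Taylor coefficients of $\alpha$, and regard $\hbar$ as a formal variable. The expansion of $u_*$ has formal norm one and equals $u_0$ modulo $\hbar^8$, so Lemma \ref{l:steer} applies.

Run through the factors given by that lemma one after another, replacing each $\exp(\hbar^jX_c)$ by $\exp(s\hbar^jX_c)$, $0\le s\le1$. Truncate modulo $\hbar^M$ and substitute $\hbar=n^{-\varsigma}$. We obtain a piecewise smooth path $u_s=u_0+O(\hbar)$, over a parameter interval of bounded length, such that
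\begin{equation}\label{env}
\dot u_s=\alpha_M(\hbar D)(\ii c_sG_s)+O(\hbar^M),\qquad G_s:=\alpha_M(\hbar D)u_s=(1+\hbar P_s)u_0.
\end{equation}
Here $c_s$ is a real polynomial and $P_s$ a complex polynomial, both with bounded degree and coefficients. The path starts at $u_0$ and ends at $u_*+O(\hbar^M)$. All these error bounds hold in Schwartz space.

Define $\psi(s)=K^{1/2}W_nu_s$. Append a straight segment to $K^{1/2}W_{n'}u_0$, with $\sigma=0$ and negligible cost. Throughout the step, $\|\psi\|_K^2=\frac12(2\pi)^{-d}+o(1)$. Before the final segment, (\ref{crude}) and (\ref{symb}) show that
\begin{equation}\label{psiG}
\|\lambda^{-1}\psi(s)-W_nG_s\|_\infty\text{ is negligible},\qquad\|\psi(s)\|_\mu\le C\lambda.
\end{equation}

\emph{Step 3: amplitude and phase.} We drop the index $s$. Let $\chi$ be smooth and radial, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. For large $n$, $|\hbar P|\le1/2$ on $|y|\le4\log n$. Put
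\[
A_0=\chi\Big(\frac y{\log n}\Big)c\,|G|,\qquad\vartheta_0=\chi\Big(\frac y{2\log n}\Big)\arg(1+\hbar P).
\]
Then $A_0$ is bounded in Schwartz space. The function $\vartheta_0$ and each of its derivatives tend to zero uniformly. Also $\|A_0\ee^{\ii\vartheta_0}-cG\|_{L^1}=O(\hbar^\infty)$.

Let $A=\chi(\sqrt\hbar D)A_0$ and $\vartheta=\chi(\sqrt\hbar D)\vartheta_0$. These functions are real, $A$ is bounded in Schwartz space, and
\begin{equation}\label{moll}
\|\vartheta-\vartheta_0\|_\infty+\|A\ee^{\ii\vartheta}-cG\|_{L^1}=O(\hbar^\infty).
\end{equation}
They are also entire. On $|\operatorname{Im}y|\le\sqrt\hbar$ we have $|\vartheta|\le1$, and the $L^1$ norms of $A$ on horizontal slices are bounded. Shifting the contour gives
\begin{equation}\label{contour}
\big|\widehat{A\ee^{\ii j\vartheta}}(\xi)\big|\le C\ee^{|j|-\sqrt\hbar|\xi|},\qquad j\in\Z.
\end{equation}

\emph{Step 4: forces on the zero set.} Let $\phi(x)=nx_1+\vartheta(Lx)$, so that $n/2\le\partial_1\phi\le2n$. Consider the alternating comb
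\[
\Sigma(t)=\frac\pi2\sum_{j\in\Z}(-1)^j\delta\Big(t-\frac\pi2-j\pi\Big)=\sin t-\sin3t+\sin5t-\cdots.
\]
Let $\sigma$ be the image on $\T^d$ of the measure
\[
\tilde\sigma=-(2\pi)^{-d}\lambda^{-1}(\det L)^{1/2}A(Lx)\Sigma(\phi(x))\dd x.
\]
Integrating first in $x_1$, we get
\begin{equation}\label{mass}
\|\sigma\|\le C\lambda^{-1}(\det L)^{-1/2},\qquad|\tilde\sigma|\{|Lx|>\hbar^{-1}\}=\lambda^{-1}O(\hbar^\infty).
\end{equation}
On the support of $\tilde\sigma$ we have $\cos\phi=0$. So $\operatorname{Re}(\ee^{\ii nx_1}G(Lx))=O(\hbar^\infty)$ there, by (\ref{moll}) when $|Lx|\le2\log n$ and by Gaussian decay otherwise. When $|Lx|\le\hbar^{-1}$, the other terms of the periodization are $O(\hbar^\infty)$ by (\ref{sep}). With (\ref{psiG}) and (\ref{mass}), this shows that the second term of $\mathcal C$ is negligible. The first term is at most $C(\det L)^{-1/2}$.

For the third term, write $\sigma=\lambda^{-1}W_n(\ii A\ee^{\ii\vartheta})\mu+\sigma'$, where $\sigma'$ collects the higher harmonics of $\Sigma$. Then
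\[
\|\dot\psi-K\sigma\|_K\le\big\|W_n\big(\dot u-\alpha(\hbar D)(\ii A\ee^{\ii\vartheta})\big)\big\|_\mu+\|K\sigma'\|_K.
\]
Take the geometric mean of the bounds given by (\ref{moll}) and (\ref{contour}). It shows that the Fourier transform of $A\ee^{\ii\vartheta}-cG$ is $O(\hbar^\infty)\ee^{-\sqrt\hbar|\xi|/2}$. Hence the first summand is negligible, by (\ref{crude}), (\ref{symb}), (\ref{env}) and $\alpha(\xi)\le\ee^{\tau|\xi|}$.

For $|m|>2n$, use $|\hat\sigma'(m)|\le C\lambda^{-1}$ and $\lambda^{-2}\sum_{|m|>2n}\hat K(m)=O(\hbar^\infty)$. For $|m|\le2n$ and $|j|\ge3$, we have $|L^{-1}(m-jn\mathbf e)|\ge(|j|-2)n^\gamma/\hbar$. Thus (\ref{contour}) gives
\[
|\hat\sigma'(m)|\le C\ee^{\tau n^\gamma/2}\sum_{j\ge3}\ee^{j-(j-2)n^\gamma/\sqrt\hbar}=O(\hbar^\infty).
\]
So $\|K\sigma'\|_K$ is negligible as well.

\emph{Step 5: summation.} Start from a large frequency and concatenate the steps $n\mapsto n'$. There are $O(n^\gamma\hbar^{-9})$ steps between $n$ and $2n$. Their total cost is at most
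\[
Cn^\gamma\hbar^{-9}\big((\det L)^{-1/2}+\hbar^Mn^C\big)=Cn^{((d+5)\gamma-2d)/4}\hbar^{-9-d/2}+Cn^{\gamma+C}\hbar^{M-9}.
\]
Since $(d+5)\gamma<2d$, both terms are negative powers of $n$ if we take $\varsigma$ small and then $M$ large. They are summable over dyadic $n$, so $\psi$ is an escape path.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:matern}]
The higher harmonics of a comb are no longer negligible, so we use a wave train that contains all of them. We first take $d=1$, with $0$ in the interior of $\X$. Up to a constant factor, which we ignore, $K$ acts on densities as the multiplier $(\tau^2+D^2)^{-p/2}$.

\emph{Step 1: two flows.} The quadratic vector fields $v(y)\partial_y$ form the Lie algebra $\mathfrak g$ of the M\"obius group, and $[\mathfrak g,\mathfrak g]=\mathfrak g$. The pairs $(v,-pv)$ generate $\mathfrak g\oplus\mathfrak g$, because
\[
[(v,-pv),(v',-pv')]-([v,v'],-p[v,v'])=(0,(p^2+p)[v,v']).
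\]
By the Chow--Rashevskii theorem (\cite[Ch.~5]{AS}), the flows of a bracket-generating family join any two points of a connected manifold. Apply it in a small neighborhood of the identity in the product group. We obtain $\delta>0$ and a quadratic field $v(y,t)$, piecewise constant in $t\in[0,1]$, with the following property. The flows $g_t$ of $v$ and $\tilde g_t$ of $-pv$ stay close to the identity on $[-4,4]$, and
\[
g_1(y)=\ee^{-5\delta}y,\qquad\tilde g_1(y)=\ee^{-4\delta}y.
\]
Fix a nonzero $A_0\in C_c^\infty(-1,1)$ and define
\[
\phi=g_t^{-1},\qquad A=\phi_y^{p/2}\,(A_0\circ\tilde g_t^{-1})\sqrt{(\tilde g_t^{-1})'},\qquad A_1=\frac{pA_y}{\phi_y}-\frac{p(p+1)\phi_{yy}A}{2\phi_y^2}.
\]
The function $B=\phi_y^{-p/2}A$ has constant $L^2$ norm and satisfies $B_t=pvB_y+\frac p2v_yB$. Also $\phi_t=-v\phi_y$. Substituting these two equations gives
\begin{equation}\label{transport}
A_t+A_1\phi_t=0.
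\end{equation}

\emph{Step 2: the path.} With all sums over odd $j\ge1$, let
\[
S_0(\theta)=\sum\frac{\sin j\theta}j,\qquad S_1(\theta)=-\sum\frac{\cos j\theta}{j^2},\qquad S_*(\theta)=\sum\frac{\sin j\theta}{j^{p+1}}.
\]
Then $S_1'=S_0$, and $S_0$ is a square wave. So $S_0'$ is a measure on $\pi\Z$, where $S_*$ vanishes. In stage $l$, put $\Lambda=\ee^{\delta l}$, $\ell=\Lambda^{-4}$, $n=\Lambda^5$, $y=x/\ell$, and
\[
\Theta=n^{p/2}\ell^{-1/2}\big[AS_0(\Lambda\phi)+\Lambda^{-1}A_1S_1(\Lambda\phi)\big],\qquad\psi=K(\Theta\dd x).
\]
The formulas for $g_1$ and $\tilde g_1$ show that $\Theta$ at the end of stage $l$ equals $\Theta$ at the start of stage $l+1$. So the stages join continuously. By (\ref{transport}), $\partial_t\Theta=\sigma+\Theta'$, where
\[
\sigma=n^{p/2}\ell^{-1/2}\Lambda A\phi_tS_0'(\Lambda\phi),\qquad\Theta'=n^{p/2}\ell^{-1/2}\Lambda^{-1}(\partial_tA_1)S_1(\Lambda\phi).
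\]
In particular, $\|\sigma\|\le Cn^{p/2}\ell^{1/2}\Lambda=Cn^{p/2}\Lambda^{-1}$.

\emph{Step 3: expansion of $\psi$.} For $m,F\in C_c^\infty(\R)$, Taylor expansion under the convolution integral gives
\begin{equation}\label{wkb}
m(D/\lambda)(F\ee^{\ii\lambda\phi})=\ee^{\ii\lambda\phi}\Big[m(\phi_y)F+\frac{m'(\phi_y)F_y+\frac12m''(\phi_y)\phi_{yy}F}{\ii\lambda}\Big]+O\Big(\frac{\lambda^{-2}}{1+y^2}\Big),
\end{equation}
uniformly over bounded families. Take $\lambda=j\Lambda$. In the variable $y$, the multiplier of $K$ is $\ell^p(\ell^2\tau^2+\xi^2)^{-p/2}$.

The Fourier transform of $F\ee^{\ii\lambda\phi}$ is smaller than any power of $(\lambda+|\xi|)^{-1}$ outside $\lambda/4\le\xi\le4\lambda$. So we may cut the multiplier off smoothly to a neighborhood of that range. There it equals $(jn)^{-p}[(\xi/\lambda)^{-p}+O(\lambda^{-2})]$, with all derivatives in $\xi/\lambda$.

The $j$-th harmonic of the bracket in $\Theta$ is $j^{-1}\operatorname{Im}[(A+A_1/(\ii\lambda))\ee^{\ii\lambda\phi}]$. By the definition of $A_1$, the terms of order $1/\lambda$ in (\ref{wkb}) cancel. Summing over $j$ and using $\ell^{-1/2}\Lambda^{-2}=1$, we obtain, uniformly on $\X$,
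\[
\psi=n^{-p/2}\ell^{-1/2}\phi_y^{-p}A\,S_*(\Lambda\phi)+O(n^{-p/2}).
\]

\emph{Step 4: the cost.} The main term of $\psi$ is supported in an interval of length $O(\ell)$ and vanishes on the support of $\sigma$. Hence $\|\psi\|_\mu\le Cn^{-p/2}$, and $|\psi|\le Cn^{-p/2}$ on that support. So the first two terms of $\mathcal C$ are $O(\Lambda^{-1})$.

By (\ref{wkb}) again, $|K\Theta'|\le Cn^{-p/2}\ell^{-1/2}\Lambda^{-1}$. Thus $\|K\Theta'\|_K^2=\int\Theta'\,K\Theta'\dd x=O(\Lambda^{-2})$. Stage $l$ therefore costs $O(\ee^{-\delta l})$, which is summable. Finally,
\[
\|\psi\|_K^2=\int\Theta\psi\dd x=\int B^2\,(S_0S_*)(\Lambda\phi)\dd y+o(1)\to\frac12\sum j^{-p-2}\int A_0^2\dd y>0.
\]
Starting from a large stage, we obtain an escape path.

For $d>1$, multiply $\Theta$ by a fixed nonzero bump function of the other coordinates, with small support. Expand the bump in its frequencies $\xi'$. This replaces $\tau^2$ by $\tau^2+|\xi'|^2$ in Step 3 and multiplies the remainders by $O(1+|\xi'|^2)$. The Fourier transform of the bump decays rapidly, so all the estimates persist.
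\end{proof}

\section{A Key Lemma}
Let $\mathcal P$ be the space of complex polynomials on $\R^d$ multiplied by $u_0(y)=\pi^{-d/4}\ee^{-|y|^2/2}$. Let $\mathcal P[[\hbar]]$ be the space of formal power series over $\mathcal P$, with the formal $L^2$ inner product. Let $\alpha$ be a real formal series with $\alpha(0)=1$, and write
\[
q(\xi)=\alpha(\xi)^2=1+b\cdot\xi+\tfrac12\xi\cdot B\xi+\cdots,
\]
with $B$ symmetric. For a real polynomial $c$, put $X_c=\ii\,\alpha(\hbar D)\,c\,\alpha(\hbar D)$.

\begin{lemma}\label{l:steer}
Suppose that $B$ is invertible. Let $u_*\in\mathcal P[[\hbar]]$ have formal norm one, with $u_*\equiv u_0\pmod{\hbar^8}$. For each $M$, some finite product of operators $\exp(\hbar^jX_c)$, $j\ge1$, maps $u_0$ to $u_*$ modulo $\hbar^M$. The number of factors, and the degrees and coefficients of the polynomials $c$, are bounded in terms of $M$, $d$ and bounds for $B^{-1}$ and for the terms of $\alpha$ and $u_*$ of order below $M$.
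\end{lemma}

\begin{proof}
For a real polynomial vector field $W$, let $Y_W=W\cdot\nabla+\frac12\operatorname{div}W$. For real polynomials $c,g$, let $V=c\nabla g-g\nabla c$. Expanding $q(\hbar D)$ gives
\[
[X_c,X_g]=-\alpha(\hbar D)\big(c\,q(\hbar D)\,g-g\,q(\hbar D)\,c\big)\alpha(\hbar D)=\hbar X_{b\cdot V}+\hbar^2Y_{BV}+O(\hbar^3).
\]
Hence, for $k\ge8$,
\[
\ee^{\hbar^3X_c}\ee^{\hbar^{k-5}X_g}\ee^{-\hbar^3X_c}\ee^{-\hbar^{k-5}X_g}\ee^{-\hbar^{k-1}X_{b\cdot V}}=I+\hbar^kY_{BV}+O(\hbar^{k+1}).
\]
Every polynomial vector field is a sum of $2d$ fields of the form $V$. Indeed, $2c\nabla y_i=(c\nabla y_i-y_i\nabla c)+\nabla(cy_i)$, and a gradient has this form with first polynomial $1$. Since $B$ is invertible, $I+\hbar^kY_W+O(\hbar^{k+1})$ is realized by a product of the allowed operators, for every $W$.

We now use induction on $k\ge8$, starting from the empty product. Suppose that we have reached $u$ with $u_*-u=\hbar^kPu_0+O(\hbar^{k+1})$. Each $X_c$ is formally skew-symmetric, so $u$ has formal norm one. Comparing the norms of $u$ and $u_*$ at order $\hbar^k$ gives $\int(\operatorname{Re}P)u_0^2=0$. Thus $\operatorname{Re}P$ is a combination of nonconstant Hermite polynomials $H_\beta$. For each of them,
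\[
Y_{\nabla H_\beta}u_0=\big(\tfrac12\Delta H_\beta-y\cdot\nabla H_\beta\big)u_0=-|\beta|H_\beta u_0.
\]
So $(\operatorname{Re}P)u_0=Y_Wu_0$ for some $W$. Apply the product for this $W$, followed by $\exp(\hbar^kX_{\operatorname{Im}P})$. The result agrees with $u_*$ modulo $\hbar^{k+1}$. At each order the new polynomials depend polynomially on $P$, $b$ and $B^{-1}$, which gives the stated bounds.
\end{proof}

\end{document}
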